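# Accelerating on a Budget: Smooth Convex Optimization with Heavy-Tailed and Corrupted Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under heavy-tailed gradient noise, the known high-probability guarantees for accelerated methods multiply the optimization error $LR^2/N^2$ by $\log^2(1/\delta)$. We study whether this factor is necessary when the budget of $N$ gradient queries must be respected with certainty. We make two contributions. First, we propose Nested Acceleration with Proportional Checks (NA-PC). Suppose that the noise has a bounded $p$-th moment, $p\in(1,2]$, and that an adversary may replace $\ell$ responses by arbitrary vectors. Let $H=\log(1/\delta)+\ell$. For every fixed $\gamma>0$ and all $H\le N^{1-\gamma}$, NA-PC has error $O(LR^2/N^2+\sigma R(H/N)^{1-1/p})$ with probability $1-\delta$. Second, we show that this rate is minimax optimal. For exact gradients with $\ell$ corruptions, the method reduces the query count from the product of $\ell$ and $\sqrt{LR^2/\varepsilon}$ to nearly their sum.

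## 1 Introduction

Minimizing an $L$-smooth convex function from noisy gradients is a basic problem in machine learning. Suppose that a minimizer lies within distance $R$ of the starting point and that the noise has variance $\sigma^2$. After $N$ queries, the optimal expected error is of order $LR^2/N^2+\sigma R/\sqrt N$. For sub-Gaussian noise, asking for confidence $1-\delta$ affects only the second term (Lan, 2012).

With a variance bound alone, the best guarantee known to us that is logarithmic in $1/\delta$ is

$$
\frac{LR^2\log^2(1/\delta)}{N^2}+\sigma R\sqrt{\frac{\log(1/\delta)}{N}}. \tag{1}
$$

It is attained by clipped accelerated methods (Gorbunov et al., 2020; Nguyen et al., 2023). The first term is what one gets by repeating every query $\log(1/\delta)$ times. The obstacle is momentum: one wrong gradient affects all later iterates, so every step appears to need full protection. This loss is significant in the following settings.

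- *Large batches.* Acceleration helps when the first term of (1) dominates. In exactly this regime, (1) needs $\log(1/\delta)$ times as many queries as the noiseless method.
- *Faulty computation.* If up to $\ell$ gradients may be arbitrary, a majority vote at every step multiplies the running time by $2\ell+1$.
- *Deadlines.* One can run a method, test its output and restart on failure. This is cheap on average, but a hard budget must cover about $\log(1/\delta)$ complete runs.

Can a method keep the full accelerated rate, at high confidence and on a hard budget, without light tails? We show that it can.

### 1.1 Main Contributions

First, we design NA-PC. It nests accelerated proximal methods so that the result of each nested block can be tested using the gradient at a single point. The number of samples in a test is proportional to the work it protects. A rejected block is repeated.

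Second, we determine the minimax error. For every fixed $\gamma\in(0,1)$ and all $H=\log(1/\delta)+\ell\le N^{1-\gamma}$, it is

$$
\Theta\!\left(\min\left\{LR^2,\ \frac{LR^2}{N^2}+\sigma R\Big(\frac HN\Big)^{1-1/p}\right\}\right), \tag{2}
$$

with constants depending only on $p$ and $\gamma$. In particular, the factor $\log^2(1/\delta)$ in (1) is unnecessary for all $\delta\ge\exp(-N^{1-\gamma})$.

Third, we treat exact gradients with $\ell$ corruptions. With $A=\sqrt{LR^2/\varepsilon}$, a deterministic method reaches error $\varepsilon$ in $O(A+\ell+\min\{A,\ell\}^{1+\gamma})$ queries.

We do not obtain matching constants for every $H$. When $H=N^{1-o(1)}$, our upper bound on the budget may carry an extra factor $N^{o(1)}$.

Section 2 reviews related work, and Section 3 states the model. Section 4 presents NA-PC, and Section 5 gives its guarantees. Section 6 gives the lower bound. Complete proofs are in the appendix.

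## 2 Literature Review

High-probability convex optimization under a variance bound is studied by Nazin et al. (2019), who truncate gradients around a robust estimate and obtain a non-accelerated rate. Davis et al. (2021) boost the confidence of any strongly convex solver, multiplying its whole cost by $\log(1/\delta)$ and by logarithms of the condition number. Gorbunov et al. (2020) combine clipping with acceleration. Sadiev et al. (2023) extend this to $p\in(1,2]$, and Nguyen et al. (2023) remove the logarithms of the horizon. In all these bounds, the confidence level multiplies the optimization term. Zhang et al. (2026) sharpen the statistical terms for nonsmooth objectives, where acceleration is not at issue.

The accumulation of small errors in accelerated methods is analyzed by Schmidt et al. (2011) and Devolder et al. (2014). Robust aggregation (Alistarh et al., 2018; Prasad et al., 2020) allows arbitrary errors, but needs most of every batch to be clean. In our model this means more than $2\ell$ queries per step. Van Erven et al. (2021) obtain regret additive in the number of outliers, without acceleration.

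Our problem is also related to search with lies (Rivest et al., 1980; Feige et al., 1994). Making checks stronger as they protect more work is an idea from interactive coding (Schulman, 1992) and from search with bounded-error inputs (Høyer et al., 2003). To apply it here, we need an accelerated method whose progress can be tested at one point on several time scales.

We use several known tools.

- The outer iteration and its relative error test are those of Monteiro and Svaiter (2013). Kovalev et al. (2022) meet such a test by minimizing a gradient norm.
- We minimize gradient norms by recursive regularization (Allen-Zhu, 2018; Foster et al., 2019; Lan et al., 2023).
- Our robust estimator is the metric median of means (Nemirovski and Yudin, 1983; Hsu and Sabato, 2016).
- We split the failure event into a statistical error and an overrun of random consumption, as Li and Cheung (2026) do for best arm identification.

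Our contribution is the nested construction and its analysis under a hard budget.

**Notation.** Norms are Euclidean, $B(x,r)$ is a closed ball, and $\Pi_Z$ is the projection onto $Z$. We write $q=p/(p-1)\ge2$. The constant $C$ depends only on $p$, and $C_\gamma$ only on $p$ and $\gamma$. Their values may change between occurrences.

## 3 Problem Formulation

An instance consists of a function, a noise process and an adversary. The function $f:\mathbb R^d\to\mathbb R$ is convex, has an $L$-Lipschitz gradient, and has a minimizer $x^*$ with $\|x^*\|\le R$. The dimension $d$ is arbitrary.

**Dynamics.** Let $\mathcal F_t$ contain everything that has happened up to time $t$. At time $t$, the agent chooses a point $x_t$ from the earlier responses. A *clean sample* $G_t$ is drawn with

$$
\mathbb E[G_t\mid\mathcal F_{t-1}]=\nabla f(x_t),\qquad \mathbb E[\|G_t-\nabla f(x_t)\|^p\mid\mathcal F_{t-1}]\le\sigma^p .
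$$

The adversary sees the past and $G_t$. It either passes $G_t$ to the agent or *corrupts* it, replacing it by any vector. It may corrupt at most $\ell$ responses in total. The usual heavy-tailed model is the case $\ell=0$. The agent knows $L,R,\sigma,p,\ell$ and observes no function values.

**Objective.** Fix $\varepsilon\in(0,LR^2]$ and $\delta\in(0,1/4]$. A strategy maps past responses deterministically to the next query or to an output $\hat x$. Let $N^*(\varepsilon,\delta)$ be the least $N$ for which some strategy makes at most $N$ queries *with certainty* and satisfies

$$
\Pr\big(f(\hat x)-f(x^*)>\varepsilon\big)\le\delta
$$

on every instance. Our bounds use the quantities

$$
A=\sqrt{\frac{LR^2}{\varepsilon}},\quad V=\Big(\frac{\sigma R}{\varepsilon}\Big)^q,\quad H=\log\frac1\delta+\ell,\quad m=\max\Big\{1,\min\Big\{H,\frac{A}{V+1}\Big\}\Big\}.
$$

Note that $m\le\min\{A,H\}$. For $\ell=0$, the earlier results give $N^*=O((A+V)H)$.

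## 4 Algorithm

NA-PC works with functions $h$ equal to $f$ plus a known convex quadratic. A response for $\nabla f$ gives a response for $\nabla h$ with the same error. For $\lambda>0$ and a center $c$, define the *residual*

$$
\rho(y)=\max\Big\{0,\ \|\nabla h(y)+\lambda(y-c)\|-\frac\lambda2\|y-c\|\Big\}.
$$

An *answer* to $(h,\lambda,c)$ is a pair $(y,g)$. Its *defect* is $\rho(y)+\|g-\nabla h(y)\|$. The residual depends on the gradient at one point only, however much work was needed to find that point.

We use two subroutines.

**Est$(h,y,\nu,w)$.** Let $b(\nu)=\max\{1,\lceil(2^{15}\sigma/\nu)^q\rceil\}$. Collect $w$ blocks of $b(\nu)$ responses for $\nabla h(y)$, and average each block. For each block mean, find the smallest ball centered at it that contains more than $w/2$ of the block means. Return a block mean whose ball is smallest.

**Accel$(h,\lambda,x,n,Z)$.** Set $y_0=z_0=x$, $a_k=k/(4\lambda)$ and $W_k=\sum_{i\le k}a_i=k(k+1)/(8\lambda)$. For $k=1,\dots,n$, let

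$$
c_k=\frac{W_{k-1}y_{k-1}+a_kz_{k-1}}{W_k},
$$

obtain an answer $(y_k,g_k)$ to $(h,\lambda,c_k)$, and set $z_k=\Pi_Z(z_{k-1}-a_kg_k)$. Return $y_n$.

The algorithm takes a depth $J\ge1$. Let $K$ be the smallest power of two with $K\ge\max\{4,m^{1/J}\}$, and let $S=\log_2K-2$. Let $C_*$ be the smallest multiple of four with

$$
C_*\ge2^{12+23q}\sum_{s\ge0}2^{-s}(s+1)^{2q}.
$$

Set

$$
\eta=\frac\varepsilon R,\quad T=\Big\lceil\frac{2A}m+2V\Big\rceil,\quad \tau=T\eta,\quad \bar\nu=\sqrt T\,\eta,\quad \bar n=\lceil H\rceil,\quad Q=2C_*K .
$$

The levels $j=0,\dots,J$ have parameters

$$
\lambda_j=\frac{T^2\varepsilon}{R^2}K^{2(J-j)},\qquad w_j=C_*\lceil H/Q^J\rceil\,Q^j .
$$

The largest block size used and the budget are

$$
\Gamma=b\Big(\frac{\bar\nu}{(2^{23}\log_2^2K)^J}\Big),\qquad N=2T\big(2w_Jb(\bar\nu)+\bar n\big)+32Q\Gamma H. \tag{3}
$$

We have not tried to optimize the constants.

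---

**Algorithm 1: Prox$_j(h,c,\nu)$**, which answers $(h,\lambda_j,c)$ with tolerance $\nu$

If $j=0$, set $y=c-\mathrm{Est}(h,c,\nu,w_0)/\lambda_0$ and return $(y,\mathrm{Est}(h,y,\nu,w_0))$.

If $j\ge1$, let $\nu_s=2^{-23}\nu/(s+1)^2$ and repeat the following *round* until it is accepted.

1. **Attempt.** Set $h_{-1}=h$ and $x_{-1}=c$. In stages $s=0,\dots,S$, set
$$
h_s=h_{s-1}+\tfrac12 4^s\lambda_j\|\cdot-x_{s-1}\|^2,\qquad x_s=\mathrm{Accel}(h_s,\lambda_{j-1},x_{s-1},2^{11-s}K,\mathbb R^d),
$$
obtaining the answers from Prox$_{j-1}(h_s,\cdot,\nu_s)$. In stage $S+1$, let $y$ be the point returned by Prox$_{j-1}(h_S,x_S,\nu_{S+1})$.

2. **Check.** Compute $g=\mathrm{Est}(h,y,\nu,w_j)$. Accept, and return $(y,g)$, if
$$
\|g+\lambda_j(y-c)\|\le\tfrac12\lambda_j\|y-c\|+\tfrac12\nu .
$$

---

**Algorithm 2: NA-PC**

1. Run $\mathrm{Accel}(f,\lambda_J,0,T,B(0,R))$. At step $k$:
   - compute $(y_k,\hat g_k)=\mathrm{Prox}_J(f,c_k,\bar\nu)$;
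   - collect $\bar n$ new responses at $y_k$, project each onto $B(\hat g_k,\tau)$, and let $g_k$ be their average;
   - use $(y_k,g_k)$ as the answer.
2. Output $y_T$. If a query would exceed the budget $N$, stop and output $0$.

---

NA-PC respects its budget by construction. The following claim bounds its work when nothing is repeated. The proof is in Appendix B.1.

**Claim 1.** If no check rejects, the number of queries made by Prox$_j(h,c,\nu)$ does not depend on $h$, $c$ or the responses. It is at most $2w_jb(\nu)$.

## 5 Performance Guarantees of NA-PC

**Theorem 2.** For every $J\ge1$ and every instance, NA-PC satisfies $f(\hat x)-f(x^*)\le256\varepsilon$ with probability at least $1-\delta$. Its budget satisfies

$$
N\le C^J(A+V)+C\big(V+m^{1/J}\Gamma\big)H. \tag{4}
$$

Here $\Gamma\le(C\log(4m))^{2qJ}$, and $\Gamma=1$ if $\sigma=0$.

Running the algorithm with $\varepsilon/256$ changes only the constants. The depth $J$ trades two costs against each other. Each level multiplies the error-free running time by a constant. On the other hand, a wrong check wastes only the round immediately above it, and that round is about $m^{1/J}$ times longer than the check.

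**Corollary 3.** Fix $\gamma\in(0,1)$.

(a) We have $N^*\le C_\gamma(A+VH+m^\gamma H)$. We also have $N^*\le Cm^{o(1)}(A+(V+1)H)$, where $o(1)\to0$ as $m\to\infty$.

(b) For every budget $N$ with $H\le N^{1-\gamma}$, some strategy achieves, with probability at least $1-\delta$,

$$
f(\hat x)-f(x^*)\le C_\gamma\Big(\frac{LR^2}{N^2}+\sigma R\Big(\frac HN\Big)^{1/q}\Big).
$$

(c) If $\sigma=0$, error $\varepsilon$ can be guaranteed with certainty using $C_\gamma(A+\ell+\min\{A,\ell\}^{1+\gamma})$ queries.

(d) Suppose that $f$ is $\mu$-strongly convex with $\mu$ known, and $\varepsilon\le\mu R^2/2$. Let $\kappa=L/\mu$ and $I=\lceil\log_2(\mu R^2/\varepsilon)\rceil$. Error $\varepsilon$ is achieved with probability $1-\delta$ on a budget of

$$
C_\gamma\Big(I\sqrt\kappa+\Big(\frac{\sigma^2}{\mu\varepsilon}\Big)^{q/2}H+I\kappa^\gamma(H+\log I)\Big).
$$

We give three examples of the improvement.

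1. If $\ell=0$ and $V=H=\sqrt A$, the earlier bound is $O(A^{3/2})$. Part (a) gives $O(A)$.
2. If $\sigma=0$ and $\ell=A^{0.99}$, majority voting uses order $A^{1.99}$ queries. Part (c) gives $O(A)$, as if no gradient were corrupted.
3. If $H+\log I\le\kappa^{1/2-\gamma}$, the last term in (d) is absorbed by the first. The confidence level then does not multiply $\sqrt\kappa$.

The full proofs are in Appendices B.2–B.6. We end this section with an outline.

*Sketch of the proof of Theorem 2.*

**Step 1.** An attempt turns $O(K)$ answers with parameter $K^2\lambda$ into a point with small residual for parameter $\lambda$. No logarithm of $K$ is lost in the number of answers, so constant depth costs only a constant factor.

**Step 2.** Each rejected round is charged to one faulty check, or to one faulty attempt at level 1. A fault of weight $w$ wastes $O(K\Gamma w)$ queries. It requires either $w/4$ corruptions or an event of probability at most $e^{-w}$. An exponential supermartingale then bounds the total work by twice its error-free bound plus $O(K\Gamma H)$.

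**Step 3.** At the top level, residuals enter the error only through their squares, so the coarse tolerance $\bar\nu\ge\sigma$ suffices. The errors of the projected gradients average out, and one application of Bernstein's inequality controls them.

## 6 Lower Bound on the Budget

The following bound combines the classical noiseless lower bound with a standard two-point argument.

**Theorem 4.** Suppose $A\ge2$. There is a constant $c>0$, depending only on $p$, such that $N^*\ge c(A+\ell)$. If $\sigma\ge8\varepsilon/R$, then $N^*\ge c(A+VH)$.

The proof is in Appendix B.7. Together with Corollary 3, it has the following consequences.

First, it gives (2). Suppose that error $\varepsilon\le LR^2/4$ is attainable with $N\ge H$ queries. Then $\varepsilon=\Omega(LR^2/N^2)$. Moreover, either $\varepsilon>\sigma R/8$ or $N\ge cVH$, and both imply $\varepsilon=\Omega(\sigma R(H/N)^{1/q})$. The matching upper bound is Corollary 3(b), together with $f(0)-f(x^*)\le LR^2/2$.

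Second, for $\sigma\ge8\varepsilon/R$, we have $N^*=\Theta(A+VH)$ whenever $H\le A^{1-\gamma}$ or $V\ge\min\{A,H\}^\gamma$. In the remaining cases, the upper and lower bounds differ by at most $O(m^{o(1)})$.

Third, for $\sigma=0$, we have $N^*=\Theta(A+\ell)$ whenever $\ell\le A^{1-\gamma}$ or $\ell\ge A^{1+\gamma}$.

Our proofs of the terms $\ell$ and $VH$ also apply to randomized strategies. For a randomized version of the noiseless bound, stated in expectation, see Woodworth and Srebro (2016).

## 7 Conclusion

For $\log(1/\delta)+\ell\le N^{1-\gamma}$, heavy tails and arbitrary corruptions affect only the statistical term of smooth convex optimization, even on a hard budget. The resulting rate is minimax optimal. It remains open whether the sub-polynomial overhead outside this range is necessary. The simplest unresolved case is whether $O(A)$ queries suffice for exact gradients with $\ell=\Theta(A)$ corruptions.

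## A Auxiliary Results

We use three known results.

**Lemma 5** (von Bahr–Esseen; vector form in Hübler et al., 2024, Lemma 10). For martingale differences $\xi_i\in\mathbb R^d$ and $p\in(1,2]$, we have $\mathbb E\|\sum_i\xi_i\|^p\le2\sum_i\mathbb E\|\xi_i\|^p$.

**Lemma 6** (Bernstein form of Pinelis, 1994, Theorem 3.4). Consider a martingale in a Euclidean space, starting at zero. Suppose that its increments have norm at most $a$, and that their conditional second moments sum to at most $v$. The probability that its norm ever reaches $t$ is at most $2\exp(-t^2/(2v+2at/3))$.

**Lemma 7** (Nemirovski and Yudin, 1983; Drori, 2017). There is an absolute constant $c>0$ with the following property. For each $N\ge0$ and sufficiently large $d$, every deterministic method making $N$ exact gradient queries has error at least $cLR^2/(N+1)^2$ on some $L$-smooth convex function with a minimizer in $B(0,R)$.

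The next lemma describes the robust estimator. Its probabilities are conditional on the history before the call.

**Lemma 8.** Let $w\ge16$ be a multiple of four. For each call to $\mathrm{Est}(h,y,\nu,w)$ there is a variable $X\ge1$, determined by the errors of its clean samples, such that

$$
\Pr(X>1)\le e^{-w},\qquad \mathbb E[X^2]\le1+e^{-w}.
$$

If the call contains at most $w/4$ corruptions, its output is within $X\nu/4$ of $\nabla h(y)$.

*Proof.* By Lemma 5, the mean of the clean samples in a block has conditional expected error at most $2\sigma b(\nu)^{-1/q}\le2^{-14}\nu$. For $t\ge1$, its error therefore exceeds $t\nu/12$ with conditional probability at most $2^{-10}/t$.

Let $D$ be the $(w/4)$-th largest of these errors, and set $X=\max\{1,12D/\nu\}$. A union bound over sets of $w/4$ blocks, with successive conditioning within each set, gives

$$
\Pr(X>t)\le2^w(2^{-10}/t)^{w/4}\le e^{-w}t^{-w/4}.
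$$

Hence $\mathbb E[X^2]-1\le e^{-w}\int_1^\infty2t^{1-w/4}\,dt\le e^{-w}$.

With at most $w/4$ corruptions, more than $w/2$ observed block means are within $D$ of $\nabla h(y)$. Each of them has a majority ball of radius at most $2D$. The selected ball thus has radius at most $2D$ and contains one of them. Its center is within $3D\le X\nu/4$ of $\nabla h(y)$. ∎

## B Proofs

### B.1 Proof of Claim 1

For $a\ge1$, we have $b(\nu/a)\le2a^qb(\nu)$. Stage $s\le S+1$ of an attempt makes at most $2^{11-s}K$ calls. The block sizes of all these calls sum to at most

$$
\sum_{s=0}^{S+1}2^{11-s}K\,b(\nu_s)\le C_*K\,b(\nu). \tag{5}
$$

A call at level 0 makes $2w_0b(\nu)$ queries. By induction and (5), an attempt at level $j$ with no rejection inside it makes at most $2w_{j-1}C_*Kb(\nu)=w_jb(\nu)$ queries. Its check makes another $w_jb(\nu)$. All step counts and tolerances are fixed in advance. ∎

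### B.2 The accelerated iteration

**Lemma 9.** Run Accel from $x\in Z$, with $Z$ closed and convex. Let $\rho_k$ be the residual of $y_k$, and let $e_k=g_k-\nabla h(y_k)$. For every $u\in Z$,

$$
\begin{aligned}
&W_n\big(h(y_n)-h(u)\big)+\tfrac12\|z_n-u\|^2\\
&\quad\le\tfrac12\|x-u\|^2+\sum_{k=1}^na_k^2\big(4\rho_k^2+\|e_k\|^2\big)+\sum_{k=1}^na_k\langle e_k,u-z_{k-1}\rangle .
\end{aligned}\tag{6}
$$

Suppose also that $Z=\mathbb R^d$, that $h$ is $\mu$-strongly convex with minimizer $u$, and that $n=2^{11}\sqrt{\lambda/\mu}$. If $\bar e$ is the average defect of the answers, then

$$
\|y_n-u\|\le2^{-9}\|x-u\|+3\cdot2^{11}\,\bar e/\mu. \tag{7}
$$

*Proof.* Write $v=\nabla h(y_k)$ and $s=c_k-y_k$. By the definition of the residual, $\|v-\lambda s\|^2\le\lambda^2\|s\|^2/2+2\rho_k^2$. Expanding the left side gives

$$
2\lambda\langle v,s\rangle\ge\|v\|^2-2\rho_k^2 .
$$

By convexity and the definition of $c_k$,

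$$
\begin{aligned}
W_k(h(y_k)-h(u))-W_{k-1}(h(y_{k-1})-h(u))
&\le W_{k-1}\langle v,y_k-y_{k-1}\rangle+a_k\langle v,y_k-u\rangle\\
&=-W_k\langle v,s\rangle+a_k\langle v,z_{k-1}-u\rangle .
\end{aligned}
$$

Since projection is nonexpansive,

$$
a_k\langle g_k,z_{k-1}-u\rangle\le\tfrac12\|z_{k-1}-u\|^2-\tfrac12\|z_k-u\|^2+a_k^2\big(\|v\|^2+\|e_k\|^2\big).
$$

Combine the three inequalities, using $v=g_k-e_k$ and $2a_k^2\le W_k/\lambda\le4a_k^2$. The coefficient of $\|v\|^2$ is nonpositive. Summing over $k$ gives (6).

For (7), put

$$
r=\|x-u\|,\qquad U=\sum_ka_k(\rho_k+\|e_k\|),\qquad D=\max_{0\le k\le n}\|z_k-u\|.
$$

Applying (6) at every step gives $D^2\le r^2+8U^2+2UD$, so $D\le r+4U$. The right side of (6) is then at most $(r+4U)^2/2$. By strong convexity and $W_n\ge n^2/(8\lambda)$,

$$
\|y_n-u\|\le\frac{r+4U}{\sqrt{\mu W_n}}\le3\cdot2^{-11}(r+4U).
$$

Finally, $4U\le n^2\bar e/\lambda=2^{22}\bar e/\mu$. ∎

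### B.3 One level of the recursion

**Lemma 10.**

(a) The defect of a call to Prox$_0$ within NA-PC is at most the sum of the errors of its two estimates.

(b) Consider an attempt at level $j\ge1$. Let $\bar e_s$ be the average defect of the answers received in stage $s$, and let $E=\sum_{s=0}^{S+1}\bar e_s$. Then $\rho(y)\le2^{20}E$. In particular, $\rho(y)\le\nu/4$ if $E\le\sum_s\nu_s$.

*Proof.* (a) We first show that the quadratic part of any function passed to level $j$ has curvature at most $\lambda_j/4$. At level $J$ there is no quadratic part. If the statement holds at level $j$, the functions passed to level $j-1$ have added curvature at most

$$
\frac{\lambda_j}4+\sum_{s=0}^S4^s\lambda_j\le\frac{\lambda_{j-1}}{64}+\frac{\lambda_{j-1}}{12}\le\frac{\lambda_{j-1}}4 .
$$

Since $TK^J\ge2A$, we have $\lambda_0\ge4L$. So every function passed to level 0 is $(\lambda_0/2)$-smooth. If $g'$ is the first estimate, then

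$$
\|\nabla h(y)+\lambda_0(y-c)\|=\|\nabla h(y)-g'\|\le\tfrac12\lambda_0\|y-c\|+\|g'-\nabla h(c)\|.
$$

Thus the residual is at most the error of the first estimate, which proves (a).

(b) Write $\lambda=\lambda_j$, $\mu_s=4^s\lambda$ and $\lambda'=\lambda_{j-1}=16\mu_S$. Let $u_s$ minimize $h_s$, and put

$$
r=\|c-u_0\|,\qquad d_s=\|x_s-u_s\|,\qquad \Sigma=\sum_{s=0}^S\mu_sd_s .
$$

We use the following fact. If $u$ minimizes $\varphi$ and $u'$ minimizes $\varphi+\frac\mu2\|\cdot-x\|^2$, then $\|u'-x\|\le\|u-x\|$. It follows by comparing the regularized values at $u'$ and $u$.

The fact gives $\|x_{s-1}-u_s\|\le d_{s-1}$ for $s\ge1$. Apply (7) to each stage, multiply by $\mu_s$ and sum. We obtain $\Sigma\le2^{-9}(\lambda r+4\Sigma)+3\cdot2^{11}\sum_{s\le S}\bar e_s$, and hence

$$
\Sigma\le2^{-8}\lambda r+3\cdot2^{12}\sum_{s\le S}\bar e_s. \tag{8}
$$

Now consider the last call. Let $\rho'\le\bar e_{S+1}$ be its residual, and let $u'$ minimize $h_S+\frac{\lambda'}2\|\cdot-x_S\|^2$. Strong convexity gives $\lambda'\|y-u'\|\le\frac12\lambda'\|y-x_S\|+\rho'$, and the fact gives $\|u'-x_S\|\le d_S$. Therefore

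$$
\lambda'\|y-x_S\|\le2\lambda'd_S+2\rho',\qquad
\|\nabla h_S(y)\|\le\tfrac32\lambda'\|y-x_S\|+\rho'\le48\mu_Sd_S+4\rho' .
$$

Also $\|x_i-x_{i-1}\|\le d_i+d_{i-1}$ for $i\ge1$, and $\sum_{s\le i}\mu_s\le\frac43\mu_i$. It follows that

$$
\sum_{s=1}^S\mu_s\|y-x_{s-1}\|\le\tfrac43\mu_S\|y-x_S\|+\tfrac43\sum_{i=1}^S\mu_i(d_i+d_{i-1})\le\tfrac83\mu_Sd_S+\tfrac16\rho'+\tfrac{20}3\Sigma .
$$

Since $\nabla h_0(y)=\nabla h_S(y)-\sum_{s=1}^S\mu_s(y-x_{s-1})$, these bounds and (8) give

$$
\|\nabla h_0(y)\|\le58\Sigma+5\rho'\le\tfrac14\lambda r+174\cdot2^{12}E .
$$

Strong convexity of $h_0$ gives $\lambda r\le\lambda\|y-c\|+\|\nabla h_0(y)\|$. Substituting and rearranging,

$$
\|\nabla h(y)+\lambda(y-c)\|=\|\nabla h_0(y)\|\le\tfrac13\lambda\|y-c\|+2^{20}E .
$$

The last assertion follows from $\sum_s\nu_s\le2^{-22}\nu$. ∎

### B.4 The budget is rarely exhausted

From now on, we analyze NA-PC without its cut-off at $N$ queries.

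**Lemma 11.** With probability at least $1-\delta/3$, the run ends within $N$ queries.

*Proof.* **Step 1: trials.** We define two kinds of *trial*.

- A check at level $j$ is a trial of weight $w=w_j$. It is *unlucky* if its variable $X$ from Lemma 8 exceeds 1.
- An attempt at level 1 is a trial of weight $w=w_0$. Let $\bar X_s$ be the average of $X$ over the estimates in its stage $s$, and let $\bar X=\sum_s\nu_s\bar X_s/\sum_s\nu_s$. The trial is *unlucky* if $\bar X>2$.

Different trials use disjoint intervals of queries. The length $n$ of a trial is known when it starts.

Given the past, each trial is unlucky with probability at most $e^{-w}$. For a check, this is Lemma 8. For an attempt, it follows from $\mathbb E[\bar X-1]\le e^{-w_0}$ and Markov's inequality.

Call a trial *faulty* if it is unlucky or contains more than $w/4$ corruptions. Give it the *penalty* $\pi=2Qw\,b(\nu)$, where $\nu$ is the tolerance of its own round. With $\theta=1/(8Q\Gamma)$, we have

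$$
\theta\pi\le w/4,\qquad \pi\le wn. \tag{9}
$$

The first inequality holds because $b(\nu)\le\Gamma$. For a check, the second holds because $n=wb(\nu)$ and $2Q\le w$. For an attempt, stage 0 alone gives $n\ge2^{12}Kw_0b(\nu)$, so $\pi\le C_*n\le w_0n$.

**Step 2: charging rejections.** Consider a completed round at level $j$ with tolerance $\nu$.

Suppose that $j=1$ and that the attempt is not faulty. Lemmas 8 and 10(a) give $\bar e_s\le\nu_s\bar X_s/2$, and so $E\le\sum_s\nu_s$.

Suppose instead that $j\ge2$ and that none of the accepting checks of its calls to level $j-1$ is faulty. A call with tolerance $\nu_s$ then has gradient error at most $\nu_s/4$ and residual at most $3\nu_s/4$. Again $E\le\sum_s\nu_s$.

In both cases, Lemma 10(b) gives $\rho(y)\le\nu/4$. The round is therefore accepted unless its own check is faulty.

So every rejected round can be charged to a faulty trial: its own check, its own attempt if $j=1$, or an accepting check one level below. That trial has penalty at least $2w_jb(\nu)$. No trial is charged twice. Indeed, an accepting check can be charged only by the round immediately above it, and any other trial only by its own round.

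Let $P$ be the number of queries made so far, plus the number that would still be made if all future checks accepted. By Claim 1, initially

$$
P\le N_0:=T\big(2w_Jb(\bar\nu)+\bar n\big).
$$

The value of $P$ changes only when a round is rejected, and then it grows by at most $2w_jb(\nu)$. At all times, therefore,

$$
P\le N_0+\sum_{\text{completed faulty trials}}\pi. \tag{10}
$$

**Step 3: bounding the penalties.** By (9), the trials with more than $w/4$ corruptions have total penalty at most $\ell/\theta$. For the unlucky trials, (9) gives

$$
\mathbb E\big[e^{\theta\pi\mathbf 1\{\text{unlucky}\}}\mid\text{past}\big]\le1+e^{-w}\theta\pi e^{\theta\pi}\le1+\theta n\,we^{-3w/4}\le e^{\theta n/2}.
$$

Hence $\exp\big(\theta\sum(\pi\mathbf 1\{\text{unlucky}\}-n/2)\big)$, with the sum over completed trials, is a supermartingale starting at 1. By Ville's maximal inequality, it stays below $3/\delta$ with probability at least $1-\delta/3$.

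The completed trials have total length at most $P$. On this event, (10) thus gives

$$
P\le N_0+\frac P2+\frac{\ell+\log(3/\delta)}\theta\le N_0+\frac P2+\frac{2H}\theta .
$$

So $P\le2N_0+32Q\Gamma H=N$ at all times. ∎

### B.5 Proof of Theorem 2

**Step 1: the size of the budget.** Since $\sigma=\eta V^{1/q}\le\eta\sqrt T=\bar\nu$, we have $b(\bar\nu)\le2^{15q}+1\le C_*$. Together with $K\le4m^{1/J}$, the inequality $\sigma\le\bar\nu$ also gives the stated bound on $\Gamma$.

Next, $w_J\le C_*(H+Q^J)$ and $Q^J\le(8C_*)^Jm$. The definition of $m$ gives

$$
Tm=O(A+V),\qquad TH=O(A+(V+1)H).
$$

Substituting in (3) proves (4).

We also need a crude bound. Write $w=w_J$, so that $w\ge C_*\max\{H,Q^J\}$. Applying (5) at each level gives $\Gamma\le C_*Q^J\le w$. Hence

$$
N/T\le4w^2+2w+32w^3/C_*^2\le w^3 .
$$

Since $w\ge2^{12}H$, it follows that

$$
Ne^{-w}\le T\delta/3. \tag{11}
$$

**Step 2: the residuals at the top level.** At most $N$ checks at level $J$ start within the first $N$ queries. By Lemma 8, (11) and Markov's inequality, their values of $X^2-1$ sum to at most $T$ with probability at least $1-\delta/3$.

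Assume this event and the event of Lemma 11. Let $X_k$ belong to the check that accepted $y_k$. Then $\sum_kX_k^2\le2T$. Since $\ell\le w_J/4$, the error bound of Lemma 8 applies to every one of these checks. Thus

$$
\|\hat g_k-\nabla f(y_k)\|\le X_k\bar\nu/4,\qquad \rho_k\le\bar\nu/2+X_k\bar\nu/4\le X_k\bar\nu .
$$

Using $T\bar\nu^2=\tau^2$, we obtain

$$
\sum_{k=1}^T\rho_k^2\le2\tau^2,\qquad \|\hat g_k-\nabla f(y_k)\|\le\tau/2\quad\text{for all }k. \tag{12}
$$

**Step 3: the projected gradients.** Consider a step with $\|\hat g_k-\nabla f(y_k)\|\le\tau/2$. This condition is decided before the $\bar n$ new samples are drawn.

Let $G=\nabla f(y_k)+\xi$ be one of these clean samples, and let $\tilde G$ be its projection onto $B(\hat g_k,\tau)$. Then

$$
\|\tilde G-G\|\le\|\xi\|\,\mathbf 1\{\|\xi\|>\tau/2\},\qquad \|\tilde G-\nabla f(y_k)\|\le\min\{\|\xi\|,2\tau\}.
$$

Since $T\ge2V$, we have $\sigma^p=\eta^pV^{p-1}\le\eta(\tau/2)^{p-1}$. So $\tilde G$ has conditional bias at most $\sigma^p(2/\tau)^{p-1}\le\eta$, and conditional variance at most $\sigma^p(2\tau)^{2-p}\le2\eta\tau$.

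The error of a projected response is therefore the sum of three terms:

- a martingale difference of norm at most $2\tau$, with conditional second moment at most $2\eta\tau$;
- a bias of norm at most $\eta$;
- a term of norm at most $2\tau$, which vanishes unless the response is corrupted.

Let $\omega_k=\frac kT\cdot\frac{x^*-z_{k-1}}{2R}$, so that $\|\omega_k\|\le1$. Define a linear map $\Phi_k:\mathbb R^d\to\mathbb R\times(\mathbb R^d)^T$ by

$$
\Phi_kv=\big(\langle v,\omega_k\rangle;\,0,\dots,0,v,0,\dots,0\big),
$$

with $v$ in position $k$. This map has norm at most $\sqrt2$ and is determined before step $k$. Put $\Xi=\sum_k\Phi_ke_k$, where $e_k=g_k-\nabla f(y_k)$.

The biases contribute at most $2T\eta=2\tau$ to $\|\Xi\|$. The corruptions contribute at most $4\tau\ell/\bar n\le4\tau$.

For the martingale part, set the increments to zero at any step that is not reached or that violates the condition above. The resulting martingale has increments of norm at most $4\tau/\bar n$. Their conditional second moments sum to at most $T\bar n\cdot4\eta\tau/\bar n^2=4\tau^2/\bar n$. By Lemma 6, its norm stays below $12\tau$ except with probability $2e^{-3.6\bar n}\le\delta/3$.

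**Step 4: the final error.** With probability at least $1-\delta$, the cut-off is not reached, (12) holds, and $\|\Xi\|\le18\tau$.

Apply (6) with $u=x^*$. The choice of $\lambda_J$ gives $a_T=R/(4\tau)$ and $W_T\ge R^2/(8\varepsilon)$. By the definition of $\Xi$,

$$
\sum_k\|e_k\|^2\le\|\Xi\|^2,\qquad \sum_ka_k\langle e_k,x^*-z_{k-1}\rangle\le2Ra_T\|\Xi\| .
$$

Consequently,

$$
W_T\big(f(y_T)-f(x^*)\big)\le\tfrac12R^2+a_T^2(8+324)\tau^2+36Ra_T\tau\le32R^2 .
$$

Hence $f(y_T)-f(x^*)\le256\varepsilon$. ∎

### B.6 Proof of Corollary 3

We run NA-PC with $\varepsilon/256$ in place of $\varepsilon$. This increases $A$, $V$ and $m$ by at most constant factors.

(a) With $J=\lceil2/\gamma\rceil$, we have $m^{1/J}\Gamma\le C_\gamma m^\gamma$, which gives the first bound. With $J=\lceil\sqrt{\log(4m)}\rceil$, both $C^J$ and $m^{1/J}\Gamma$ are at most

$$
\exp\big(C\sqrt{\log(4m)}\,\log\log(16m)\big),
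$$

which gives the second.

(b) Set $\varepsilon=M\big(LR^2/N^2+\sigma R(H/N)^{1/q}\big)$. If $\varepsilon>LR^2$, output $0$. Otherwise,

$$
A\le NM^{-1/2},\qquad VH\le NM^{-q},\qquad m^\gamma H\le A^\gamma N^{1-\gamma}\le NM^{-\gamma/2}.
$$

For $M$ large enough in terms of $p$ and $\gamma$, the first bound in (a) is at most $N$.

(c) Take $\delta=1/4$. Then (4) reads $N\le C^JA+Cm^{1/J}H$, with $H=\ell+\log4$. We may assume $C\ge2$.

If $H\le A$, take $J=\lceil1/\gamma\rceil$ to get $N\le C_\gamma(A+H^{1+\gamma})$. If $H>A$, take $J=\max\{1,\lceil\gamma\log m/\log C\rceil\}$ to get $N\le C_\gamma(A^{1+\gamma}+H)$.

For any fixed sequence of corruptions, the run is deterministic. Its failure probability is at most $1/4$, and is therefore zero.

(d) Run the method $I$ times, each time with the origin moved to the previous output. In run $i$, use

$$
R_i^2=2^{1-i}R^2,\qquad \varepsilon_i=\mu R_i^2/4,\qquad \delta_i=\frac{\delta}{2(I-i+1)^2}.
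$$

By strong convexity, a successful run ends within distance $R_{i+1}$ of $x^*$. The failure probabilities sum to at most $\delta$, and $\varepsilon/4\le\varepsilon_I\le\varepsilon$.

The parameters of run $i$ satisfy

$$
A_i=2\sqrt\kappa,\qquad V_i\le C\,2^{-(I-i)}\Big(\frac{\sigma^2}{\mu\varepsilon}\Big)^{q/2},\qquad H_i\le H+1+2\log(I-i+1).
$$

Summing the first bound in (a) over the runs proves the claim. ∎

### B.7 Proof of Theorem 4

Lemma 7 gives $N^*+1=\Omega(A)$. For the other terms, let $a=4\varepsilon/R^2\le L$ and consider

$$
f_\pm(x)=\tfrac a2(x\mp R)^2,\qquad x\in\mathbb R .
$$

Every point has error at least $2\varepsilon$ for one of these two functions.

**Step 1: corruptions.** Suppose that $N\le2\ell$. Answer the first $\ell$ queries with $f_+'$ and the rest with $f_-'$. Under either function, this uses at most $\ell$ corruptions. The strategy therefore fails with probability at least $1/2$ on one of them. Hence $N^*\ge2\ell+1$, and $N^*=\Omega(A+\ell)$.

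**Step 2: noise.** Suppose that $\sigma\ge8\varepsilon/R$, and let $\beta=8^q/(2V)\le1/2$. Under $f_\pm$, let

$$
G_t=ax_t\mp aR\,B_t/\beta,
$$

where the $B_t$ are independent Bernoulli variables with mean $\beta$. This sample is unbiased. Its $p$-th central moment is at most $2(aR)^p\beta^{1-p}=\sigma^p$.

The adversary replaces the first $\ell$ samples that have $B_t=1$ by $ax_t$. If $\sum_{t\le N}B_t\le\ell$, every response equals $ax_t$ under both functions. A successful strategy must therefore satisfy

$$
\Pr\big(\mathrm{Bin}(N,\beta)\le\ell\big)\le2\delta\le\tfrac12 .
$$

The left side is at least $(1-\beta)^N\ge e^{-2\beta N}$. Since $\delta\le1/4$, this gives $4\beta N\ge\log(1/\delta)$. Markov's inequality applied to the complementary event gives $2\beta N\ge\ell+1$.

Adding the two bounds gives $6\beta N\ge H$, that is, $N\ge VH/(3\cdot8^q)$. Together with Step 1, this proves the theorem. ∎
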